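# Fine-Tuning Cannot Replace Access to Auxiliary Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary function $h$ whose Hessian is within $\delta$ of that of an $L$-smooth target $f$ saves a factor $L/\delta$ in target gradients, provided that the optimizer keeps returning to $h$. Chayti and Karimireddy asked whether this gain is compatible with fine-tuning, where $h$ is processed once, before the target is seen. We prove that it is not, even with unlimited pretraining and a checkpoint of size exponential in the dimension. We then characterize what fine-tuning can achieve. For every convex similarity condition preserved by affine contractions, a warm start is optimal up to a logarithm and a constant change in accuracy, and its cost is governed by a discrepancy between function values. Finally, we determine how often one must return to $h$. For initial gap $F$ and squared gradient norm $\varepsilon$, order $\delta F/\varepsilon$ returns give the full gain, while a small constant fraction of that number gives none. We also obtain the corresponding trade-offs for variance reduction and for convex targets.

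## 1 Introduction

**Motivation.** There are two common ways to use a cheap helper loss $h$ when minimizing an expensive target loss $f$. Fine-tuning processes $h$ first and keeps a checkpoint, which can then serve many targets. Joint training alternates between the two functions, so the helper must remain available for every new target.

Chayti and Karimireddy (2024) give strong guarantees for joint training. Under $\delta$-Hessian similarity, their method AuxMOM improves the leading term in the cost of SGD from $LF\sigma_f^2/\varepsilon^2$ to $\delta F\sigma_{f-h}^2/\varepsilon^2$. Their discussion begins with two open problems: to combine this gain with the reusability of fine-tuning, and to find the appropriate measures of similarity.

The failure of a particular warm start would not settle the first problem. A checkpoint could also contain curvature estimates, a replay buffer, a distilled surrogate of $h$ or a learned optimizer. We therefore ask:

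> What can any summary of $h$ do for the optimization of $f$, and how often must that summary be renewed?

**Contributions.**

- We rule out a reconciliation in the worst case. Fine-tuning can cost as much as training from scratch even when $f-h$ is linear with slope $O(\sqrt\varepsilon)$ (Corollary 4.2).
- We identify the quantity that governs fine-tuning, simultaneously for a general family of similarity measures, and show that a warm start is nearly optimal for all of them (Theorem 4.1).
- We prove an all-or-nothing threshold at $\Theta(\delta F/\varepsilon)$ returns to the helper, with matching bounds on both sides (Theorem 4.3).
- We find a tight intermediate regime under mean-squared smoothness (Theorem 4.4), and show that a threshold persists under convexity (Theorem 4.5).

**Related work.** Carmon et al. (2020) and Arjevani et al. (2023) prove optimal lower bounds for non-convex optimization without side information. A summary of one vector can solve their instances. We use their ideas of a chain, of hiding its next link behind a Bernoulli variable, and of smoothing the indicator of that link.

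Arjevani and Shamir (2015) and Wang (2026) bound communication rounds under similarity, for span-restricted methods. Woodworth and Srebro (2016) treat randomized methods with component gradient and proximal oracles. From this line of work we borrow the splitting of a chain between functions and the use of links that are flat near zero. Those results do not bound the number of direct calls to $f$ that remain necessary after arbitrary processing of $h$. The fast methods of Kovalev et al. (2022) and Tyurin et al. (2026) use $h$ throughout the run.

Our information argument combines pointer chasing (Nisan and Wigderson, 1993) with a variant of the box problem of Yao (1990). We handle the latter by the known multi-instance method; see Chung et al. (2020). Chen et al. (2022) use pointer chasing for memory bounds in continual PAC learning. Our discrepancy is a relative of the loss discrepancy of Mohri and Muñoz Medina (2012).

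## 2 General Framework

An algorithm learns about $f,h:\mathbb R^d\to\mathbb R$ through two operations.

- A **call** at $x$ returns stochastic gradients $g_f(x,\xi)$ and $g_{f-h}(x,\xi)$, with a fresh seed $\xi$.
- In a **session**, the algorithm chooses any map from functions to $\{0,1\}^S$ and receives its value at $h$. The map may depend on everything seen so far.

A **$(T,R,S)$-algorithm** has one session before its first call. The reply is the *checkpoint*. It then makes at most $T$ calls and at most $R$ further sessions, called *returns*, in any adaptive order. It may be randomized, and its own memory and computation are unlimited. **Fine-tuning** is the case $R=0$.

The algorithm *solves* a class of instances if, on each of them, its output satisfies $\|\nabla f(\hat x)\|^2\le\varepsilon$ with probability at least $1/2$.

**General measures of similarity.** We call a function $L$-smooth if its gradient is $L$-Lipschitz. The difference of two such functions is $2L$-smooth. We describe a similarity measure by the set of differences $f-h$ that it allows.

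**Definition 2.1.** A *similarity class* $\mathcal G$ is a nonempty set of $2L$-smooth functions, each defined on some $\mathbb R^k$, such that:

1. $g\circ A\in\mathcal G$ whenever $g\in\mathcal G$ and $A:\mathbb R^{k'}\to\mathbb R^k$ is affine and $1$-Lipschitz;
2. the univariate members form a convex set that is closed under locally uniform limits.

Its *discrepancy* at slope $\theta$ is
$$\mathcal D(\theta)=\sup_{g\in\mathcal G}\ \sup_{x,y}\ \{g(x)-g(y)-\theta\|x-y\|\}\in[0,\infty].$$

Examples include bounded value differences, bounded gradient bias, Hessian similarity, Lipschitz or Hölder bounds on derivatives of any order, and all intersections of these.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. With the parameters introduced below, put
$$N_L=\frac{LF}{\varepsilon},\qquad N_\delta=\frac{\delta F}{\varepsilon},\qquad n_J=1+\frac{\sigma_J^2}{\varepsilon}\quad (J\in\{f,f-h\}).$$
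We assume $N_L\ge2$. Without a helper, SGD uses $O(N_Ln_f)$ calls.

## 3 Algorithms and Assumptions

Our lower bounds are matched by simple variants of known methods.

**WarmStart.** Let $\theta=\sqrt\varepsilon/6$. The checkpoint is a rounded minimizer $x^0$ of $h(x)+2\theta\|x\|$, as in the variational principle of Ekeland (1974). Run SGD from $x^0$ on
$$\tilde f(x)=f(x)+3\theta\sqrt{\|x-x^0\|^2+(\theta/L)^2}.$$
Li et al. (2018) use a similar pull toward the checkpoint. If $\mathcal D(\theta)\ge F$, simply run SGD on $f$ from $0$.

**AuxProx.** Start at $0$. At the current point $x$, average $O(n_{f-h})$ samples of $g_{f-h}$ to obtain $\hat m$. One return supplies the next point, a rounded minimizer of
$$h(y)+\langle\hat m,y-x\rangle+\delta\|y-x\|^2.$$
This is the subproblem of Chayti and Karimireddy, with a minibatch in place of momentum.

**AuxSARAH.** Run the recursive gradient method of Nguyen et al. (2017) and Fang et al. (2018) on $f$. Obtain the first gradient of each epoch either from a large batch or from a return.

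**Assumption 3.1 (Smoothness).** The target is $L$-smooth and $f(0)-\inf f\le F$.

**Assumption 3.2 (Variance).** For $J\in\{f,f-h\}$, the estimate $g_J$ is unbiased for $\nabla J$ and has variance at most $\sigma_J^2$, where $\sigma_{f-h}\le\sigma_f$.

**Assumption 3.3 (Hessian similarity).** The difference $f-h$ is $\delta$-smooth, where $0<\delta\le L$.

**Assumption 3.4 (Mean-squared smoothness).** A call may evaluate two points with one seed, and $\mathbb E\|g_f(x,\xi)-g_f(y,\xi)\|^2\le L^2\|x-y\|^2$.

**Discussion of the assumptions.** The ordering of the variances is natural, since a session can subtract the exact $\nabla h$ from $g_f$. Some limit on $S$ is needed to prevent the checkpoint from tabulating $h$. We work in the range
$$S\ge Cd\log N_L,\qquad d\ge CN_L\log(Sn_fN_L).\tag{1}$$
The upper bounds use only the first inequality, and the lower bounds only the second. For large $d$, this range extends from a single rounded weight vector to $\exp(cd/N_L)$ bits.

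## 4 Results

Assumptions 3.1 and 3.2 and condition (1) are in force in Sections 4.1–4.3. All proofs are in the appendix.

### 4.1 Fine-tuning approach

**Theorem 4.1.** *Let $\mathcal G$ be any similarity class, and consider the instances with $f-h\in\mathcal G$.*

*(a) WarmStart solves them with*
$$T=O\Big(n_f\Big(1+\frac L\varepsilon\min\{F,\mathcal D(\sqrt\varepsilon/6)\}\Big)\Big).$$

*(b) Suppose that $C\varepsilon/L\le\Delta\le F$ and $\mathcal D(16\sqrt\varepsilon)\ge C\Delta\log(L\Delta/\varepsilon)$. Then every fine-tuning algorithm that solves them has*
$$T\ge c\,n_f\,\frac{L\Delta}{\varepsilon},$$
*even if $\sigma_{f-h}=0$.*

Up to a logarithm and a constant in the argument of $\mathcal D$, pretraining therefore replaces $F$ by $\min\{F,\mathcal D(\sqrt\varepsilon)\}$ in the cost of SGD. It improves neither the smoothness constant nor the variance. Hessian similarity has infinite discrepancy, since it allows all linear functions. In fact, very small linear functions already suffice for the lower bound.

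**Corollary 4.2.** *Let $N_L\ge C$, and consider the instances in which $f-h$ is linear and $\|\nabla(f-h)\|^2\le256\varepsilon$. Fine-tuning needs*
$$\Omega\Big(\frac{LF}{\varepsilon}+\frac{LF\sigma_f^2}{\varepsilon^2}\Big)$$
*calls. With one return, $O(1+\sigma_{f-h}^2/\varepsilon)$ calls suffice.*

In these instances $f$ and $h$ have identical derivatives of every order above one.

**Sanity checks.** If $h=f$, then $\mathcal D=0$ and the dependence on $F$ disappears. If $|f-h|\le\eta$, then $\mathcal D\le2\eta$, which recovers the usual argument for warm starts.

### 4.2 Returning to the helper

Write $T^\star(R)$ for the least $T$ such that some $(T,R,S)$-algorithm solves all instances satisfying the stated assumptions.

**Theorem 4.3.** *Under Assumption 3.3, and for $N_\delta\ge C$,*
$$T^\star(R)=\begin{cases}\Theta\Big(\dfrac{LF}{\varepsilon}+\dfrac{LF\sigma_f^2}{\varepsilon^2}\Big)&\text{if }R\le c\,\delta F/\varepsilon,\\[3mm]\Theta\Big(\dfrac{\delta F}{\varepsilon}+\dfrac{\delta F\sigma_{f-h}^2}{\varepsilon^2}\Big)&\text{if }R\ge C\,\delta F/\varepsilon.\end{cases}$$

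The second line is essentially the rate of Chayti and Karimireddy, and its lower bound is the usual one with $h=0$. The new content is the first line. Below the threshold, SGD with no helper is optimal, and the benefits of similarity and of correlated noise are both lost.

### 4.3 Variance-reduced approach

We turn to mean-squared smoothness, the usual setting for variance-reduced methods such as their AuxMVR.

**Theorem 4.4.** *Under Assumptions 3.3 and 3.4, with $N_\delta\ge C$ and $\sigma_{f-h}=0$,*
$$T^\star(R)=\begin{cases}\Theta\big(\min\{N_L\sqrt{n_f},\ N_L^2/R\}\big)&\text{if }1\le R\le cN_\delta,\\ \Theta(N_\delta)&\text{if }R\ge CN_\delta.\end{cases}$$
*The lower bounds hold for every $\sigma_{f-h}$.*

Here infrequent returns can help, because they supply accurate gradients. The first line does not involve $\delta$, so similarity itself still gives nothing below the threshold.

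### 4.4 Convex targets

**Theorem 4.5.** *Let $0\le\mu\le cL$, $0<\delta\le L$ and $D>0$. Put $W=1+T+R\sqrt{L/\delta}$, and suppose that $d\ge(2W)^Ce^{CW\sqrt{\mu/L}}\log(2S)$. For every $(T,R,S)$-algorithm there is an instance with exact gradients such that:*

- *$f$ and $h$ are $L$-smooth and $\mu$-strongly convex, and $f$ has a minimizer of norm at most $D$;*
- *$f-h$ is convex and $\delta$-smooth, and is affine if $R=0$;*
- *with probability at least $3/4$,*
$$f(\hat x)-\min f\ge c\,\frac{LD^2}{W^2}\,e^{-CW\sqrt{\mu/L}}.$$

**Baselines.** For $\mu=0$, a small error $\eta$ requires $T=\Omega(\sqrt{LD^2/\eta})$ or $R=\Omega(\sqrt{\delta D^2/\eta})$. For $0<\mu\le\delta$, it requires $T=\Omega(\sqrt{L/\mu}\log(\mu D^2/\eta))$ or $R=\Omega(\sqrt{\delta/\mu}\log(\mu D^2/\eta))$. In each case, the first alternative is the rate of accelerated gradient descent without a helper. The second is the outer iteration rate of Kovalev et al. (2022).

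**Idea of the proofs.** The target contains a chain of $K$ segments, each of length $\ell$. For each segment, the helper contains far more candidate chains than a summary can describe. The difference $f-h$ selects one candidate, and its choice becomes visible only when the preceding segment has been completed. A return can therefore finish the current segment, but cannot prepare the next one.

The variables at the ends of a segment have a large scale. This allows a function of curvature $L/\ell$ to make the selection, or $L/\ell^2$ in the convex case. For Theorem 4.1, a smoothing argument finds a suitable selector in every similarity class of large discrepancy.

## 5 Potential applications

**Transfer learning.** Coresets, replay buffers, stored curvature matrices and meta-learned update rules are all checkpoints in our sense when they are computed from $h$. Under the conditions of Theorem 4.1, none has a substantially better worst-case guarantee than one weight vector. The hard helper need not be exponentially large. Given a fixed codebook, it is described by $S\log(2S)\cdot\mathrm{poly}(N_L,n_f)$ bits.

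**Semi-supervised learning.** Chayti and Karimireddy observe that relabeling the data in logistic regression leaves the Hessian unchanged. By Corollary 4.2, this property alone cannot justify discarding the unlabeled data after pretraining. A justification must use further structure of the loss.

**Personalized learning.** If a collaborator holds $h$, a return is one exchange with that collaborator. Theorem 4.3 gives the number of exchanges at which collaboration begins to reduce the user's own cost.

## 6 Discussion

**Scope.** Our results concern the worst case in high dimension. They do not exclude gains for helpers with a short description, or for similarity conditions outside Definition 2.1, such as those tied to particular coordinates.

**Computation.** Unlimited computation in sessions strengthens the lower bounds. WarmStart uses it to find a global minimizer. AuxProx only needs a stationary point of its subproblem that does not increase the subproblem's value.

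**Remaining gaps.** We do not know whether the logarithm in Theorem 4.1 is necessary. We have matched Theorem 4.4 from above only for $\sigma_{f-h}=0$.

## 7 Conclusion

Fine-tuning and joint training benefit from different kinds of similarity. Fine-tuning exploits closeness of function values, and a warm start captures nearly all of that benefit. Closeness of Hessians helps only if the optimizer returns to the helper $\Omega(\delta F/\varepsilon)$ times.

## A Basic lemmas

**Lemma A.1.** *For $M\ge2$ and $\kappa\in(0,1)$, there are unit vectors $u_1,\dots,u_M\in\mathbb R^m$, with $m=O(\kappa^{-2}\log M)$, such that $|\langle u_a,u_b\rangle|\le\kappa$ for $a\ne b$.*

*Proof.* Take normalized random sign vectors, and apply Hoeffding's inequality and a union bound. ∎

**Lemma A.2.** *Let $\lambda$ be a uniform permutation of $[M]$, and let $a\in[M]$ be uniform and independent of $\lambda$. A deterministic procedure receives $a$ and a $B$-bit string $s(\lambda)$, where $B\ge1$. It evaluates $\lambda$ or $\lambda^{-1}$ at most $Q$ times. It wins if an evaluation of $\lambda^{-1}$ returns $a$ before $\lambda(a)$ has been evaluated. If $BQ\le M/2$, it wins with probability at most $4BQ/M$.*

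*Proof.* Let $w(\lambda,s)$ be the fraction of winning values of $a$ when the string is $s$. Fix $s$, and run the procedure on $B$ independent values of $a$ with the same $\lambda$.

Before any run, at most $(B-1)Q$ pairs $(a',\lambda(a'))$ are exposed. The pair of the new $a$ is among them with probability at most $(B-1)Q/M$. While that pair is unexposed, each inverse evaluation returns $a$ with probability at most $1/(M-BQ)\le2/M$. Each run therefore wins with conditional probability at most $2BQ/M$, and so $\mathbb E\,w(\lambda,s)^B\le(2BQ/M)^B$. By Jensen's inequality,
$$\big(\mathbb E\,w(\lambda,s(\lambda))\big)^B\le\sum_{s\in\{0,1\}^B}\mathbb E\,w(\lambda,s)^B\le(4BQ/M)^B.\qquad∎$$

**Lemma A.3.** *Let $\theta>0$, $0<\beta\le L$ and $J=\lceil\log_2(2L/\beta)\rceil$. If $\mathcal D(\theta)>2J\theta^2/\beta$, then $\mathcal G$ contains a univariate $\beta$-smooth function with derivative $-\theta$ at $0$.*

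*Proof.* Suppose that it does not. For $\beta'\ge\beta$, every univariate $\beta'$-smooth member $\gamma$ then satisfies $|\gamma'|\le\theta\sqrt{\beta'/\beta}$. Indeed, if this failed at $r_0$, then $r\mapsto\gamma(r_0-\theta r/\gamma'(r_0))$ would be the required function.

Put $\beta_i=2^{J-i}\beta$ and $\theta_i=\theta\sqrt{\beta_i/\beta}$ for $0\le i\le J$. Any univariate member $\gamma_0$ is $\beta_0$-smooth. Given a $\beta_i$-smooth member $\gamma_i$ with $i<J$, define
$$\gamma_{i+1}(r)=\frac1w\int_{-w/2}^{w/2}\gamma_i(r+s)\,ds,\qquad w=\frac{4\theta_i}{\beta_i}.$$
This function belongs to $\mathcal G$, as a locally uniform limit of averages of translates. Since $|\gamma_i'|\le\theta_i$,
$$|\gamma_{i+1}''|\le\frac{2\theta_i}{w}=\beta_{i+1},\qquad|\gamma_{i+1}-\gamma_i|\le\frac{\theta_iw}{4}=\frac{\theta^2}{\beta}.$$
Thus $\gamma_0$ is uniformly within $J\theta^2/\beta$ of the $\theta$-Lipschitz function $\gamma_J$. Restrictions of members of $\mathcal G$ to lines are univariate members. Hence $\mathcal D(\theta)\le2J\theta^2/\beta$, a contradiction. ∎

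## B Missing proofs

### B.1 A hidden path

**The graph.** Fix $K\ge1$ and $\ell\ge2$, and put $N=K\ell$. Divide the layers $1,\dots,N$ into $K$ consecutive *segments* of length $\ell$. The first layer of a segment is its *head*. The vertices are the pairs $(t,b)\in[N]\times[M]$, together with a root in layer $0$.

Draw permutations $\lambda_1,\dots,\lambda_N$ of $[M]$ and labels $a_1,\dots,a_K\in[M]$, all uniform and independent.

- The *strand* with label $a$ in a segment consists of the vertices $(t,\lambda_t(a))$, with $t$ in that segment. Its consecutive vertices are joined by *helper edges*.
- The *path* consists of the root, then strand $a_1$ of segment $1$, then strand $a_2$ of segment $2$, and so on. The $K$ edges joining these pieces are *target edges*.

Write $(t,b_t)$ for the path vertex in layer $t$, and $e_t$ for the path edge entering it.

**The game.** A *query* lists the root and at most $q$ vertices in each layer. Its *progress* is the last layer whose path vertex is listed. Its *view* gives, for each listed vertex, its strand label, its incident edges, and whether it lies on the path. If the progress is $i$ and $e_{i+1}$ is a helper edge, the *censored view* omits that edge. Otherwise the censored view equals the view.

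Each query is answered with an independent coin $\xi\sim\mathrm{Bernoulli}(p)$, together with the view if $\xi=1$ and the censored view if $\xi=0$. A session returns any chosen $S$-bit function of $(\lambda_1,\dots,\lambda_N)$. The player has an initial session, at most $R$ returns and at most $T$ queries. Its output is one further, unanswered query.

**Lemma B.1.** *For some $M\le S\,(2Nq(T+1)(R+1))^C$, the output of every player has progress at most $1+\ell R+16pT$ with probability at least $3/4$.*

*Proof.* **A counter.** Start with $k=0$. After an answered query, increase $k$ by one if $k$ is a multiple of $\ell$ or if $\xi=1$. After a session, round $k$ up to a multiple of $\ell$.

Let $Z$ be the number of coins equal to $1$. A positive multiple of $\ell$ can be reached only through such a coin or through a return. So at most $1+Z+R$ steps start from multiples of $\ell$. There are at most $Z$ other unit steps, and each return adds at most $\ell-1$. Therefore $k\le1+\ell R+2Z$. By Markov's inequality, $Z\le8pT$ with probability at least $7/8$.

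Say that a query *leaps* if its progress exceeds the current value of $k$. It remains to show that a leap has probability at most $1/8$. Let $E_t$ be the event that the first leaping query lists $(t,b_t)$ and is made while $k<t$.

Fix $t$, and let $j$ be its segment. Condition on the player's randomness, the coins, all permutations other than $\lambda=\lambda_t$, and all labels other than $a=a_j$. We build a procedure for Lemma A.2 that wins on $E_t$.

**The string.** Run the player with the path cut off after layer $(j-1)\ell$. Later target edges are absent, and later vertices are not marked as path vertices. Stop when the player issues a query with $k=(j-1)\ell$, leaving it unanswered, or when it outputs.

This run does not depend on $a$. It agrees with the true run until it stops or a query leaps, including the list of that last query. Each view uses at most $q$ values of $\lambda^{-1}$ and $2q$ values of $\lambda$. The run is therefore encoded by a string $s(\lambda)$ of length
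$$B=(R+1)S+Q\lceil\log_2M\rceil,\qquad\text{where }Q=3q(T+1).$$

**The procedure.** Given $a$, it knows every path vertex except $(t,b_t)$. It replays the recorded run and then continues the true game. For every query, recorded or new, it first evaluates $\lambda^{-1}$ at the listed vertices of layer $t$. It can then tell whether the query leaps, and it stops if so. It also stops when the game ends, or just before an answer or a session that would raise the counter to $t$ or more.

It never has to simulate a new session. Once the last recorded query is answered, the counter is in segment $j$, and a session would raise it to $j\ell\ge t$.

Now consider a query that it does have to answer. There are two possibilities:

- the progress is at most $t-2$;
- the progress and the counter both equal $t-1$, layer $t$ is not a head, and $\xi=0$, so that $e_t$ is censored.

In both cases the answer can be computed without evaluating $\lambda(a)$.

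The procedure makes at most $Q$ evaluations. On $E_t$ it evaluates $\lambda^{-1}(b_t)=a$ and wins. Hence $\Pr(E_t)\le4BQ/M$. Since $B$ depends only logarithmically on $M$, we can choose $M\ge32NBQ$ within the stated bound. A union bound over $t$ finishes the proof. ∎

### B.2 The non-convex instance

Use Lemma A.1 with $\kappa=1/2$, so that distinct codewords are at distance at least $1$. Fix two smooth functions whose first and second derivatives are bounded by universal constants:

- $\psi:\mathbb R^m\to[0,1]$ is radial and nonincreasing in the radius. It equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/3$.
- $\varphi:\mathbb R\to[0,6]$ satisfies $0\le\varphi'\le1$, with $\varphi'=1$ on $[-2,2]$.

Put $A=384\sup\|\nabla\psi\|$. Give each head the scale $s_t=A\ell$. For $2\le i\le\ell$, give the $i$-th layer of a segment the scale $s_t=\max\{1,2^{i-\ell}\ell\}$. The non-head scales satisfy $1\le s_t\le\min\{\ell,2s_{t-1}\}$, and their sum over a segment is at most $3\ell$.

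Write $x=(x_1,\dots,x_N)\in(\mathbb R^m)^N$ and $z_t=x_t/s_t$. For an edge $e$ from $(t-1,b)$ to $(t,b')$, with $t\ge2$, define its *link*
$$\Lambda_e(x)=-s_t\,\psi(z_{t-1}-u_b)\,\varphi(\langle u_{b'},z_t\rangle).$$
If $e$ is a helper edge whose strand starts at $(t_0,b'')$, define its *gate* $w_e(x)=\psi(z_{t_0}-u_{b''})$.

Let $\gamma$ be any fixed univariate $1/(32A\ell)$-smooth function with $\gamma'(0)=-1$. Set
$$h(x)=\sum_{t=1}^N\frac{\|x_t\|^2}{2s_t}+\sum_{e\text{ helper}}w_e(x)\Lambda_e(x),$$
$$f(x)=h(x)+\gamma(\langle u_{b_1},x_1\rangle)+\sum_{t>1\text{ head}}\Lambda_{e_t}(x).$$
The helper depends only on the permutations.

A point $x$ *lists* the root and the vertices $(t,b)$ with $\|z_t-u_b\|<1/2$. There is at most one such vertex per layer. A two-point call lists the union of its two lists, so we take $q=2$.

**Lemma B.2.** *For a universal $C_0\ge1$, the functions $f$ and $h$ are $C_0$-smooth, $f-h$ is $(C_0/\ell)$-smooth, and $f(0)-\inf f\le C_0N$.*

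*Proof.* A helper link has gradient and Hessian of norm $O(1)$, since $1\le s_t\le2s_{t-1}$. Let $G$ be the sum of the links of one strand. Each block occurs in at most two of them, so
$$|G|\le18\ell,\qquad\|\nabla G\|=O(\sqrt\ell),\qquad\|\nabla^2G\|=O(1).$$
The gate $w$ of the strand has gradient $O(1/\ell)$ and Hessian $O(1/\ell^2)$. Hence $wG$ has Hessian $O(1)$. Near any point, at most one strand per segment has a nonzero gate, and different segments use different blocks. Thus $h$ is $O(1)$-smooth.

The terms of $f-h$ use disjoint sets of blocks. Each is $O(1/\ell)$-smooth, because a target link has amplitude $O(\ell)$ and variables of scale at least $\ell$.

Finally, $f(0)\le\gamma(0)$. At any point, the gated helper links and the target links sum to at least $-6\sum_ts_t\ge-6(A+3)N$. Also, $\|x_1\|^2/(2s_1)+\gamma(\langle u_{b_1},x_1\rangle)\ge\gamma(0)-s_1$. These inequalities bound the gap. ∎

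**Lemma B.3.** *If $\|\nabla f(x)\|\le1/16$, then $x$ has progress $N$.*

*Proof.* We show by induction on $t$ that $\|z_t-u\|\le1/4$, where $u=u_{b_t}$.

Suppose that $t$ is a head. The gated helper links contribute at most $(18+6)\sup\|\nabla\psi\|/A=1/16$ to the gradient in block $t$. If $t>1$, the induction hypothesis gives
$$\|z_t-\varphi'(\langle u,z_t\rangle)u\|\le1/8.$$
Then $\|z_t\|\le9/8$, so $\varphi'=1$ and $\|z_t-u\|\le1/8$. If $t=1$, the assumptions on $\gamma$ give $\|z_1-u\|\le1/8+\|z_1\|/32$, and therefore $\|z_1-u\|\le5/31$.

Suppose that $t$ is not a head. By induction, the gate of the path's strand is $1$, and all other gates of this segment are $0$. Thus
$$\nabla_{x_t}f=z_t-\varphi'(\langle u,z_t\rangle)u-r\,\nabla\psi(z_t-u),$$
where $r\ge0$ comes from the link of $e_{t+1}$, and $r=0$ if $t=N$.

If $\|z_t\|>2$, the last term vanishes and the norm exceeds $1$, which is impossible. So $\varphi'=1$. Since $-\nabla\psi(z_t-u)$ is a nonnegative multiple of $z_t-u$, we obtain $\|z_t-u\|\le\|\nabla_{x_t}f\|\le1/16$. ∎

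**The oracle.** Let $\vartheta$ equal $0$ on $[0,1/3]$, equal $1$ on $[1/2,\infty)$, and be linear in between. Define
$$\Theta_t(x)=\min_{i\ge t}\vartheta(\|z_i-u_{b_i}\|),\qquad v(x)=\sum_{t\text{ non-head}}\Theta_t(x)\,\nabla(w_{e_t}\Lambda_{e_t})(x).$$
For $\xi\sim\mathrm{Bernoulli}(p)$, set
$$g_f=\nabla f+(\xi/p-1)v,\qquad g_{f-h}=\nabla(f-h).$$

**Lemma B.4.** *After enlarging $C_0$, the estimate $g_f$ is unbiased, has variance at most $C_0(1/p-1)$, and satisfies*
$$\mathbb E\|g_f(x,\xi)-g_f(y,\xi)\|^2\le\frac{C_0^2}{p}\|x-y\|^2.$$
*The reply to a call can be computed from the game's answer to its list.*

*Proof.* The estimates in Lemma B.2 show that $\nabla(w_e\Lambda_e)$ is bounded and Lipschitz with universal constants. Each $\Theta_t$ is $6$-Lipschitz and takes values in $[0,1]$.

If the $t$-th term of $v$ is nonzero, then $\|z_{t-1}-u_{b_{t-1}}\|<1/3$, and all earlier terms vanish. So at most one term is nonzero at each point. It follows that $v$ is bounded and Lipschitz with universal constants. Since $\xi/p-1$ has mean $0$ and variance $1/p-1$, the moment bounds follow.

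A link vanishes near $x$ unless its first endpoint is listed. A gate vanishes near $x$ unless the first vertex of its strand is listed, and the strand labels match gates with links. Unlisted path vertices contribute $\vartheta=1$ to $\Theta_t$. The edge at the root reveals $b_1$. The view therefore determines $\nabla f$, $\nabla(f-h)$ and $v$.

If $\xi=0$ and $e_{i+1}$ is censored, then $\Theta_{i+1}=1$ at each queried point. The term of this edge cancels in $g_f=\nabla f-v$, and it does not occur in $g_{f-h}$. ∎

### B.3 Lower bounds in Sections 4.1–4.3

**Rescaling.** Let $0<L'\le L$, and put
$$\theta=16\sqrt\varepsilon,\qquad\alpha=\frac{L'}{C_0},\qquad c_0=\frac1{256C_0^2},\qquad\bar n=1+\frac{c_0\sigma_f^2}{\varepsilon}.$$
Replace $f(x)$ by $(\theta^2/\alpha)f(\alpha x/\theta)$, and rescale $h$ and the oracle accordingly. Lemmas B.2 and B.4 give:

- Assumptions 3.1 and 3.2, if $N\le c_0L'F/\varepsilon$ and $1/p\le\bar n$;
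- Assumption 3.3, if $\ell\ge L'/\delta$;
- Assumption 3.4, if $L'\le L\sqrt p$.

By Lemma B.4, an algorithm on this random instance defines a player. By Lemma B.3, a successful output has progress $N$. If $N\ge4$, $R\le K/4$ and $T\le N/(64p)$, then $1+\ell R+16pT<N$. Lemma B.1 then bounds the average success probability by $1/4$, so the algorithm fails on some instance. We conclude that
$$N\ge4\ \text{ and }\ R\le K/4\quad\Longrightarrow\quad\text{solving requires }T>\frac{N}{64p}.\tag{2}$$
Here $N,R\le N_L$, and only $T\le N_Ln_f$ is relevant. The dimension $Nm=O(N_L\log(Sn_fN_L))$ is therefore allowed by (1). We pad with unused coordinates.

**Theorem 4.1(b) and Corollary 4.2.** Take $L'=L$, $p=1/\bar n$, $K=1$ and $\ell=N=\lfloor c_0L\Delta/\varepsilon\rfloor$. After rescaling, $f-h=\tilde\gamma(\langle u_{b_1},x_1\rangle)$. We are free to choose $\tilde\gamma$ to be any $\beta$-smooth function with $\tilde\gamma'(0)=-\theta$, where $\beta=\alpha/(32AN)$.

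We have $\theta^2/\beta=O(\Delta)$ and $\log(2L/\beta)=O(\log(L\Delta/\varepsilon))$. Lemma A.3 therefore provides such a function in $\mathcal G$. Then $f-h\in\mathcal G$ by Definition 2.1, and (2) proves the theorem. For the corollary, take $\Delta=F$ and $\tilde\gamma(r)=-\theta r$.

In the remaining cases we take $\gamma(r)=-r$.

**Theorem 4.3, first line.** Take $L'=L$, $p=1/\bar n$, $\ell=\lceil2L/\delta\rceil$ and $K=\lfloor c_0N_L/\ell\rfloor$. For $N_\delta\ge C$, we have $K\ge c_0N_\delta/6$ and $N\ge c_0N_L/2$. So (2) gives $T\ge cN_Ln_f$ whenever $R\le c_0N_\delta/24$.

**Theorem 4.4, first line.** For $1\le R\le c_0N_\delta/24$, take
$$p^{-1/2}=\min\Big\{\sqrt{\bar n},\frac{c_0N_L}{24R}\Big\},\quad L'=L\sqrt p,\quad\ell=\Big\lceil2\max\Big\{1,\frac{L'}\delta\Big\}\Big\rceil,\quad K=\Big\lfloor\frac{c_0\sqrt pN_L}{\ell}\Big\rfloor.$$
Then $p\le1$ and
$$\frac{c_0\sqrt pN_L}{\ell}\ge\frac{c_0}{3}\min\{\sqrt pN_L,N_\delta\}\ge8R.$$
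Hence $K\ge4R$ and $N\ge c_0\sqrt pN_L/2$. By (2), $T\ge cN_L/\sqrt p$, which is the claimed bound.

**The second lines.** Construct $f$ and $g_f$ with $L'=\delta$, $K=1$, $N=\lfloor c_0N_\delta\rfloor$ and $1/p=1+c_0\sigma_{f-h}^2/\varepsilon$. Replace the helper by $0$ and put $g_{f-h}=g_f$. Sessions now carry no information, so (2) applies with $R=0$ and gives $T\ge cN_\delta n_{f-h}$. If $\sigma_{f-h}=0$, the oracle is exact and satisfies Assumption 3.4. ∎

### B.4 Upper bounds in Sections 4.1–4.3

We use two standard facts.

- A point in a ball of radius $r$ can be rounded to a fixed grid, with error at most $\rho$, and encoded in $O(d\log(2+r/\rho))$ bits.
- On an $L$-smooth function with initial gap at most $\Delta$ and gradient variance at most $\sigma^2$, SGD achieves $\mathbb E\|\nabla f(\hat x)\|^2=O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ (Ghadimi and Lan, 2013).

The second fact gives the upper bound in the first line of Theorem 4.3.

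**WarmStart.** Let $\theta=\sqrt\varepsilon/6$, $\rho=\theta/L$ and $\mathcal D=\mathcal D(\theta)$. We may assume that $\mathcal D<F$. Then
$$h(x)+2\theta\|x\|\ge h(0)-2F+\theta\|x\|.$$
The left side thus has a minimizer $\bar x$ with $\|\bar x\|\le2F/\theta$. A checkpoint of $O(d\log N_L)$ bits specifies a point $x^0$ within $\rho$ of $\bar x$.

Minimality gives $h(y)\ge h(\bar x)-2\theta\|y-\bar x\|$ for all $y$. Therefore
$$f(y)\ge f(\bar x)-\mathcal D-3\theta\|y-\bar x\|,$$
and so $\tilde f(\bar x)-\inf\tilde f\le\mathcal D+8\theta\rho$. Since $\tilde f$ is $4L$-smooth,
$$\tilde f(x^0)-\inf\tilde f\le2\big(\tilde f(\bar x)-\inf\tilde f\big)+4L\rho^2=O(\mathcal D+\varepsilon/L).$$
Within the stated number of calls, SGD achieves $\|\nabla\tilde f(\hat x)\|\le\sqrt\varepsilon/2$ with probability at least $1/2$. As $\|\nabla\tilde f-\nabla f\|\le\sqrt\varepsilon/2$, this proves Theorem 4.1(a).

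**One return for a linear difference.** With probability at least $1/2$, an average $\hat m$ of $O(n_{f-h})$ calls is within $\sqrt\varepsilon/4$ of the constant vector $\nabla(f-h)$. In that case, a minimizer of $f(x)+\sqrt\varepsilon\|x\|/4$ satisfies
$$\|x\|\le4F/\sqrt\varepsilon,\qquad\|\nabla h(x)+\hat m\|\le\sqrt\varepsilon/2.$$
The return finds any point with these two properties and rounds it to within $\sqrt\varepsilon/(4L)$. The result has $\|\nabla f\|\le\sqrt\varepsilon$. This completes the proof of Corollary 4.2.

**AuxProx.** Put $e=\hat m-\nabla(f-h)(x)$. The subproblem is coercive, because $f$ is bounded below and $f-h$ is $\delta$-smooth. Let $y=x+s$ be a minimizer. Comparing its value with the value at $x$, and using its stationarity, we get
$$f(y)\le f(x)-\frac\delta4\|s\|^2+\frac{\|e\|^2}{\delta},\qquad\|\nabla f(y)\|^2\le(3\delta\|s\|+\|e\|)^2\le10\delta^2\|s\|^2+10\|e\|^2.$$
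Round the step so that $\|x^+-y\|\le\rho=c\sqrt\varepsilon/L$. Then
$$f(x^+)\le f(y)+\frac{\|\nabla f(y)\|^2}{80\delta}+21L\rho^2\le f(x)-\frac\delta8\|s\|^2+\frac{9\|e\|^2}{8\delta}+21L\rho^2.$$
Run $I=\lceil CN_\delta\rceil$ rounds, with batches large enough that $\mathbb E\|e\|^2\le c\varepsilon$. Summing over the rounds gives
$$\delta^2\sum\mathbb E\|s\|^2\le8\delta F+9\sum\mathbb E\|e\|^2+168IL^2\rho^2.$$
For suitable constants, a uniformly chosen $x^+$ has $\mathbb E\|\nabla f(x^+)\|^2\le\varepsilon/8$.

The same inequality shows that, with probability at least $7/8$, all steps have length $O(\sqrt{F/\delta})$. Each then fits in $O(d\log N_L)$ bits. We abort if a step is longer, so the success probability is at least $3/4$. This proves the upper bounds in the second lines of Theorems 4.3 and 4.4.

**AuxSARAH.** Take $I=\lceil64N_L\rceil$ steps $x_{i+1}=x_i-v_i/(2L)$ from $0$, in epochs of length $E$. Within an epoch, obtain $v_i$ by adding to $v_{i-1}$ the average of $E$ samples of $g_f(x_i,\xi)-g_f(x_{i-1},\xi)$.

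Suppose that each epoch starts with mean squared gradient error at most $\varepsilon/16$. The later error increments are martingale differences. Assumption 3.4 therefore gives
$$\sum_i\mathbb E\|v_i-\nabla f(x_i)\|^2\le\frac{I\varepsilon}{16}+\frac14\sum_i\mathbb E\|v_i\|^2.$$
Smoothness gives
$$4L\big(f(x_{i+1})-f(x_i)\big)\le-\|\nabla f(x_i)\|^2+\|v_i-\nabla f(x_i)\|^2-\tfrac12\|v_i\|^2.$$
Together these imply $I^{-1}\sum_i\mathbb E\|\nabla f(x_i)\|^2\le\varepsilon/8$. We output a uniformly chosen iterate.

If $\sqrt{n_f}\le N_L/R$, take $E=\lceil\sqrt{n_f}\rceil$ and start each epoch with $O(n_f)$ calls. The total is $O(N_L\sqrt{n_f})$.

Otherwise take $E=\lceil I/R\rceil$. Start each of the at most $R$ epochs with one call and one return, which supplies a rounding of $\nabla h+g_{f-h}=\nabla f$. With probability at least $7/8$, all these gradients have squared norm $O(LF)$ and fit in $O(d\log N_L)$ bits. We abort otherwise. The total number of calls is $O(N_L^2/R)$, which completes the proof of Theorem 4.4. ∎

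### B.5 Proof of Theorem 4.5

**Parameters.** Use the game with $p=1$. Let $\ell=\lceil2\sqrt{L/\delta}\rceil$ if $R\ge1$, and $\ell=2+32T$ if $R=0$. Let $N$ be the least multiple of $\ell$ with $N\ge2(1+\ell R+16T)$. Then $N=\Theta(W)$, and $K=1$ if $R=0$.

Put $s_t=\sqrt\ell$ in the first and last layers of each segment, and $s_t=1$ elsewhere. Put $\omega_t=1/\ell$ at heads, and $\omega_t=1$ elsewhere. Then
$$\sum_ts_t^2\le3N,\qquad\sum_t\omega_t^{-1}\le2N.$$
For a parameter $\nu\in(0,1]$, let $\tau=e^{-5N\nu}/(4N)$ and $q=\lceil18/\tau^2\rceil$. Use Lemma A.1 with $\kappa=1/(2q)\le\tau$. By Gershgorin's theorem, any set of at most $2q$ codewords has Gram matrix of norm at most $2$.

Again write $z_t=x_t/s_t$. A point lists $(t,b)$ if $\|z_t\|\le3$ and $|\langle u_b,z_t\rangle|\ge\tau$. If $q+1$ vertices of one layer were listed, we would have $(q+1)\tau^2\le18$. So at most $q$ are listed.

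**The functions.** Let $\phi(r)=\frac12(r-2\tau)_+^2$. For $t\ge2$ and $\zeta=(z_{t-1},z_t)$, define
$$\Psi_t(\zeta)=\sum_{\text{edges }(t-1,b)\to(t,b')}\phi\big(\langle u_b,z_{t-1}\rangle-\langle u_{b'},z_t\rangle\big).$$
Near a point of the ball $\|\zeta\|\le3$, only edges with a listed endpoint contribute. They form a matching of size at most $2q$. Hence $\Psi_t$ is $4$-smooth on this ball, and $0\le\Psi_t\le2\|\zeta\|^2$ there.

To control distant queries, put $V(\zeta)=4\|\zeta\|^2-9$. Let $\chi(r)$ equal $0$ for $r\le-1$, $(r+1)^2/4$ for $|r|\le1$, and $r$ for $r\ge1$. Define $\bar\Psi_t=\Psi_t+\chi(V-\Psi_t)$ on the ball, and $\bar\Psi_t=V$ outside it.

Then $\bar\Psi_t=\Psi_t$ for $\|\zeta\|^2\le2$, and $\bar\Psi_t=V$ for $\|\zeta\|^2\ge5$. The map $(r,r')\mapsto r+\chi(r'-r)$ is convex, has a Lipschitz gradient, and is nondecreasing in both arguments. So $\bar\Psi_t$ is convex and $O(1)$-smooth everywhere. Moreover, $\bar\Psi_t$ is everywhere at least the term of the path edge $e_t$, and its gradient is determined by the view.

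Set
$$f=\frac{\nu^2}2\|x\|^2+\frac{\|z_1-u_{b_1}\|^2}{2\ell}+\sum_{t\ge2}\omega_t\bar\Psi_t,\qquad h=\frac{\nu^2}2\|x\|^2+\frac{\|z_1\|^2}{2\ell}+\sum_{t\text{ non-head}}\bar\Psi_t.$$
For a universal $C_1$, both functions are $C_1$-smooth and $\nu^2$-strongly convex. Their difference is convex and $(C_1/\ell^2)$-smooth, and it is affine if $K=1$. The helper depends only on the permutations.

**The minimizer.** Writing $y_t=\langle u_{b_t},z_t\rangle$, we have
$$f(x)\ge\Phi(y):=\frac{\nu^2}2\sum_ts_t^2y_t^2+\frac{\omega_1}2(1-y_1)^2+\sum_{t\ge2}\omega_t\phi(y_{t-1}-y_t).$$
Equality holds when $y\in[0,1]^N$ and $z_t=y_tu_{b_t}$ for all $t$, because $\kappa\le\tau$ makes the off-path terms vanish. Clipping to $[0,1]$ does not increase $\Phi$. Hence the minimizer $y$ of $\Phi$ lies in $[0,1]^N$, the minimizer of $f$ is given by $x_t^\star=s_ty_tu_{b_t}$, and $\|x^\star\|^2\le3N$.

At this minimizer put $y_0=1$, and define
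$$I_1=\omega_1(1-y_1),\qquad I_t=\omega_t\phi'(y_{t-1}-y_t)\quad(2\le t\le N),\qquad I_{N+1}=0.$$
These numbers are nonnegative. Stationarity and the definition of $\phi$ give
$$I_t=I_{t+1}+\nu^2s_t^2y_t,\qquad y_{t-1}\le y_t+I_t/\omega_t+2\tau.$$
So $U_t=y_t+I_{t+1}/\nu$ satisfies
$$U_{t-1}\le(1+\nu/\omega_t)(1+\nu s_t^2)U_t+2\tau.$$
Iterating gives $1\le U_0\le e^{5N\nu}(y_N+2N\tau)$, and thus $y_N\ge\frac12e^{-5N\nu}$. It follows that $I_t>0$ for every $t\le N$. Hence $y$ is decreasing, and every $y_t$ obeys the same lower bound.

**Conclusion.** By Lemma B.1, with probability at least $3/4$ the output lists no path vertex in a layer $t>N/2$. In each such layer, either $|\langle u_{b_t},\hat z_t\rangle|<\tau$ or $\|\hat z_t\|>3$. In both cases $\|\hat x_t-x_t^\star\|\ge\frac14e^{-5N\nu}$. Strong convexity gives
$$f(\hat x)-\min f\ge\frac{\nu^2N}{64}e^{-10N\nu}.$$

Finally, replace $f(x)$ by $\alpha\rho^2f(x/\rho)$, and likewise for $h$, where
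$$\alpha=L/C_1,\qquad\rho^2=D^2/(3N),\qquad\nu=\max\{1/N,\sqrt{\mu/\alpha}\}\le1.$$
The rescaled instance has the required properties, and the error is at least $\alpha D^2\nu^2e^{-10N\nu}/192$. Since $N=\Theta(W)$, this is the claimed bound. The dimension is $O(Nq^2\log M)$, which is within the stated range. Averaging over the random graph yields a fixed instance. ∎
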